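\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\X}{\mathsf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\gs}{\gamma_\star}

\begin{document}

\title{Best and worst cases for the exit times of the Wang-Landau algorithm on finite landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the low temperature exit times of the Wang-Landau and Metropolis-Hastings algorithms on fixed finite landscapes, for deterministic non-increasing step-sizes $\gamma_n\to0$. We prove that no landscape allows a faster barrier crossing, to leading order, than the three-state model of Fort, Jourdain, Kuhn, Leli\`evre and Stoltz. We then show that adaptation can be exponentially harmful, and compute for every such sequence the worst ratio of the two Arrhenius exponents. It equals $1+\gs$ for $\gamma_n\sim\gs/n$, $1/\alpha$ for $\gamma_n\sim\gs n^{-\alpha}$ with $0<\alpha<1$, and $+\infty$ for $\gamma_n\sim(\ln n)/n$. We characterize the sequences for which it equals one; $\gamma_n\sim\e^{\sqrt{\ln n}}/n$ is an example.
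\end{abstract}

\section{Introduction}

The Wang-Landau algorithm \cite{WL} divides a state space into strata, and runs a Metropolis-Hastings chain while raising the energy of the stratum it currently occupies. The size of the $n$-th increase is governed by a step-size $\gamma_n$. Convergence is known for a large class of step-sizes \cite{conv,SHUS}, but these results do not say whether the adaptation saves time.

Fort, Jourdain, Kuhn, Leli\`evre and Stoltz \cite{eff} addressed this question on a model with three states, each forming a stratum, and a barrier of height one. At inverse temperature $\beta$, the non-adaptive chain needs a time of order $\e^{\beta}$ to cross the barrier. They proved that this time drops to
\begin{equation}\label{eq:source}
\e^{\beta/(1+\gs)}\quad\text{if }\gamma_n=\frac{\gs}{n},\qquad\qquad
\Big(\frac{(1-\alpha)\beta}{\gs}\Big)^{1/(1-\alpha)}\quad\text{if }\gamma_n=\frac{\gs}{n^{\alpha}},\ \ \frac12<\alpha<1 .
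\end{equation}
They regard the model as representative of metastable dynamics, and support this view with simulations. Two questions follow. Can another landscape give a larger gain? And does the conclusion that adaptation helps, all the more for large step-sizes, survive on every landscape?

We answer both questions for fixed finite landscapes with arbitrary strata, and for all deterministic non-increasing step-sizes tending to zero. The first answer is negative: \eqref{eq:source} is the best possible. So is the second. On a path with six states and two strata of equal weight, the step-sizes $n^{-\alpha}$, $0<\alpha<1$, raise the exit time from $\e^{\beta}$ to at least $\e^{2\beta/(1+\alpha)-o(\beta)}$, although the algorithm starts with the exact weights. Our main result is a formula for the largest factor by which a given sequence can multiply the Arrhenius exponent. For $\gamma_n=\gs/n$ this factor is $1+\gs$, the very number by which the exponent is divided in \eqref{eq:source}. For $\gamma_n=\gs n^{-\alpha}$ it is $1/\alpha$. The factor is not monotone in the step-sizes: between these two families it takes both the value $+\infty$ and the value $1$.

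The closest earlier work is \cite{eff}. Its Section~6 observes formally that the penalty accumulated during one long stay affects the later transitions, and one of our two constructions exploits this effect. Exit times of related algorithms are studied numerically in \cite{SHUS,partial}. Convergence rates are available for mean-field versions of adaptive biasing methods \cite{LRS,BCCHL}, in which the bias does not fluctuate. It is shown in \cite{JLZ} that metadynamics gives biased free energies without adiabatic separation, and \cite{Atc,LR} exhibit other inefficient adaptive Monte Carlo schemes. We know of no published comparison of Wang-Landau and Metropolis-Hastings exit times over all finite landscapes. Our first construction borrows the principle of Brownian ratchets \cite{Rei}, which also underlies examples of random walks in changing environments \cite{AKL,ABGK}. Here, however, the changes of the environment cannot be chosen: they are those produced by the algorithm. Our upper bound uses the Poisson equation in the way which is customary in stochastic approximation \cite{BMP}.

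Section~\ref{sec:algo} fixes the setting and Section~\ref{sec:results} states the results. The slow landscapes are described in Section~\ref{sec:examples}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Description of the algorithm}\label{sec:algo}

\subsection{Landscapes}

A \emph{landscape} consists of a finite set $\X$, a symmetric irreducible proposal matrix $Q$, an energy $U:\X\to\mathbb R$, a surjective map $I:\X\to\{1,\dots,d\}$ whose level sets are the strata, and a target state $z$. None of these depends on $\beta$. The measure to be sampled is proportional to $\e^{-\beta U}$. Paths are understood in the graph $\{(x,y):Q(x,y)>0\}$. The barrier between $x$ and $z$, and the depth of the landscape, are
\[
H(x)=\min_{\text{paths from $x$ to $z$}}\ \max_{y\text{ on the path}}\big(U(y)-U(x)\big),\qquad h=h(U)=\max_{x\in\X}H(x).
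\]
The model of \cite{eff} is the path $1,2,3$ with $U=(0,1,0)$, $I(x)=x$ and $z=3$. The small parameter used there is $\varepsilon=\e^{-\beta}$.

\subsection{The dynamics and its exit exponent}

Throughout, $\gamma=(\gamma_n)_{n\ge1}$ is a deterministic, positive, non-increasing sequence which tends to zero and does not depend on $\beta$. The algorithm updates a state $X_n$ and a vector $\ell_n\in\mathbb R^d$, with $\ell_0=0$ unless stated otherwise. Let $V_n=\beta U+\ell_n\circ I$. Given the past $\F_n$, the state $X_{n+1}$ has law $P_n(X_n,\cdot)$, where
\[
P_n(x,y)=Q(x,y)\big(1\wedge\e^{V_n(x)-V_n(y)}\big)\qquad(y\ne x),
\]
and then
\[
\ell_{n+1}(i)=\ell_n(i)+\ln(1+\gamma_{n+1})\,\un_{\{I(X_{n+1})=i\}} .
\]
This is the algorithm of \cite{eff}, whose unnormalized weights are $\e^{\ell_n(i)}$. With $c=1/(1+\gamma_1)$, we will often use the inequalities
\begin{equation}\label{eq:basic}
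c\gamma_n\le\ln(1+\gamma_n)\le\gamma_n,\qquad
\PP\big(V_n(X_{n+1})-V_n(X_n)\ge v\,\big|\,\F_n\big)\le\e^{-v}\quad(v\in\mathbb R).
\end{equation}

Let $T=\inf\{n\ge0:X_n=z\}$, and write $\PP_x$ when $X_0=x$. The \emph{exit exponent} of the algorithm is
\[
h_\gamma=\inf\Big\{a>0:\ \lim_{\beta\to\infty}\max_{x}\PP_x\big(T>\e^{\beta a}\big)=0\Big\}.
\]
For the non-adaptive Metropolis-Hastings chain, the same quantity is classically equal to $h$, see \cite[Chapter~6]{FW}. We therefore define the \emph{slowdown index}
\[
\kappa(\gamma)=\sup\big\{h_\gamma/h\ :\ \text{landscapes with }h>0\big\}.
\]

\section{Statement of the results}\label{sec:results}

For real $t\ge1$, set $S(t)=\sum_{n\le t}\gamma_n$.

\subsection{The best case}

\begin{theo}\label{th:best}
Consider any landscape and any $x\in\X$. If the integers $N=N(\beta)\ge1$ satisfy
\[
\limsup_{\beta\to\infty}\frac{\ln N+S(N)}{\beta}<H(x),
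\]
then $\PP_x(T\le N)\to0$ as $\beta\to\infty$.
\end{theo}

Suppose that $H=H(x)>0$. With probability tending to one, the theorem gives
\[
T\ge\e^{\beta H/(1+\gs)-o(\beta)}\ \text{ if }\gamma_n\sim\frac{\gs}{n},\qquad
T\ge(1-o(1))\Big(\frac{(1-\alpha)\beta H}{\gs}\Big)^{1/(1-\alpha)}\ \text{ if }\gamma_n\sim\frac{\gs}{n^\alpha},
\]
where $0<\alpha<1$. The estimates \eqref{eq:source} of \cite[Proposition~3.2]{eff} attain these bounds.

\subsection{The worst case}

On a time scale $t$, call the step $\gamma_n$ \emph{large} if $\gamma_n>1/t$. Denote by $n_*(t)$ the number of large steps and by $\Sigma(t)=S(n_*(t))$ their sum. For $K\ge1$, let
\[
N_K(t)=\inf\big\{n:\ S(n)>K(1+\Sigma(t))\big\},\qquad M_K(t)=\min\big\{t\,\e^{\Sigma(t)},\,N_K(t)\big\},
\]
with $\inf\emptyset=+\infty$. Informally, $t\e^{\Sigma(t)}$ is the time needed to cross a barrier $\ln t$ which has been raised by all the large steps, and $N_K(t)$ is the time after which the small steps outweigh the large ones. It follows from the definitions that
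\begin{equation}\label{eq:facts}
S(t)\le1+\Sigma(t),\qquad n_*(t)\le t\,\Sigma(t),\qquad M_K(t)\ge\max\{t,n_*(t)\}.
\end{equation}

\begin{theo}\label{th:worst}
For every positive non-increasing sequence $\gamma$ tending to zero,
\begin{equation}\label{eq:formula}
\kappa(\gamma)=\sup_{K\ge1}\ \limsup_{t\to\infty}\ \frac{\ln M_K(t)}{\ln t}\ \in[1,+\infty].
\end{equation}
Moreover, let $0<\kappa<\kappa(\gamma)$ and $\eta>0$. There is a landscape on a tree, with energies in $\{0,1\}$, depth $h=1$ and a state of energy $0$ in every stratum, such that for some state $x$,
\[
\limsup_{\beta\to\infty}\PP_x\big(T>\e^{\kappa\beta}\big)\ge1-\eta .
\]
\end{theo}

In these landscapes the probabilities of the strata are bounded below uniformly in $\beta$. The chain biased with the exact weights therefore also has exponent $1$, and the loss is caused by the adaptation alone.

\begin{cor}\label{cor:table}
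For $\gs>0$, $b>0$ and $\alpha,\nu\in(0,1)$, the slowdown index takes the following values:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c||c|c|c|c|}\hline
\gamma_n\sim&\gs/n&(\ln n)^b/n&\e^{(\ln n)^\nu}/n&\gs/n^{\alpha}\\ \hline
\kappa(\gamma)&1+\gs&+\infty&1&1/\alpha\\ \hline
\end{array}
\]
\end{cor}

In particular, for $\gamma_n=\gs/n$, every landscape satisfies
\[
\frac{h}{1+\gs}\ \le\ h_\gamma\ \le\ (1+\gs)\,h ,
\]
and neither constant can be improved. The left one is attained by the three-state model with target $2$, see \cite[Lemma~5.3]{eff}.

\subsection{Consequences for the choice of the step-sizes}

A polynomial exit time as in \eqref{eq:source} always has an exponential price on some other landscape.

\begin{cor}\label{cor:trade}
Let $p>1$ and $C>0$. Suppose that, for one landscape and one state $x$ with $H(x)>0$, the probability $\PP_x(T\le C\beta^p)$ does not tend to zero. Then
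\[
\frac1p+\frac1{\kappa(\gamma)}\le1 .
\]
\end{cor}

By \eqref{eq:source} and Corollary~\ref{cor:table}, equality holds for $\gamma_n=\gs n^{-\alpha}$ with $1/2<\alpha<1$ and $p=1/(1-\alpha)$. The next result lists the sequences which never worsen the exponent.

\begin{cor}\label{cor:safe}
One has $\kappa(\gamma)=1$ if and only if one of the following conditions holds:
\begin{itemize}
\item[(a)] $S(n)=o(\ln n)$;
\item[(b)] $\ln S(n)=o(\ln n)$, and $S(n^{1+\delta})/S(n)\to\infty$ for every $\delta>0$.
\end{itemize}
In case (a), $h_\gamma=h$ on every landscape. In case (b), $h_\gamma\le h(U+F\circ I)$ on every landscape and for every $F\in\mathbb R^d$.
\end{cor}

Thus sequences of type (a) gain nothing at the exponential scale. Sequences of type (b) do at least as well as any fixed bias, and give $h_\gamma=0$ on the three-state model. No power law is of type (b). The sequences $\gamma_n\sim\e^{(\ln n)^\nu}/n$ are, and they satisfy the conditions $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$ used in \cite{conv,SHUS}.

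\section{Two slow landscapes}\label{sec:examples}

In this section the graph is a tree, $Q(x,y)=q$ on each edge, and the remaining mass of $Q$ lies on the diagonal. The initial state is always $w_0$.

\subsection{The ratchet}

For $k\ge1$, the \emph{ratchet} $\mathcal R_k$ is the path
\[
w_*,\ w_0,\ s_0,\ w_1,\ s_1,\ \dots,\ w_k,\ s_k,\ w_{k+1}.
\]
The states $s_j$ have energy $1$ and the others have energy $0$. The states $w_j$ and $s_j$ belong to stratum $1$ for even $j$ and to stratum $2$ for odd $j$, and $w_*$ belongs to stratum $2$. For $k=1$:
\[
\begin{array}{c|cccccc}
x&w_*&w_0&s_0&w_1&s_1&w_2\\ \hline
U(x)&0&0&1&0&1&0\\
I(x)&2&1&1&2&2&1
\end{array}
\]

\begin{prop}\label{prop:ratchet}
Consider $\mathcal R_k$ with $q=1/3$ and $z=w_{k+1}$, so that $h=1$. If $\gamma_n\sim\gs n^{-\alpha}$ with $0<\alpha<1$, then
\[
\lim_{\beta\to\infty}\PP_{w_0}\big(T>\e^{\kappa\beta}\big)=1\qquad\text{for every }\kappa<\frac{k+1}{1+k\alpha}.
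\]
\end{prop}

For odd $k$, both strata have probability exactly $1/2$, so the initial weights are already the exact ones.

The mechanism is the following. The forward barrier $s_j$ lies in the same stratum as $w_j$, so the bias never lowers it. The backward barrier $s_{j-1}$ lies in the other stratum, and a stay of about $\beta/\gamma_n$ steps at $w_j$ erases it. The walker is thus pushed back to the pair $\{w_*,w_0\}$, where it penalizes both strata evenly. To escape, it must make $k+1$ forward crossings in quick succession.

\subsection{The fan}

The second construction extends a \emph{front end}, which is either a ratchet or the path $w_0,s_0,w_1$ with energies $0,1,0$ and all three states in stratum $1$. Let $o$ be the last state of the front end. Attach to $o$ new states $y_1,\dots,y_m$ of energy $0$, each of which forms a new stratum. Then attach to $y_m$ a path $y_m,s,z$, with $U(s)=1$, $U(z)=0$ and $I(s)=I(z)=1$. Take $q=1/(m+2)$. The resulting tree has depth $h=1$.

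While the walker is held in the front end, it penalizes stratum $1$, and so raises the distant gate $s$. To undo this, it has to penalize $y_m$. But it cannot tell $y_m$ from the other $y_j$, so that on average at most a fraction $1/m$ of the later penalties is useful.

\section{Proof of the results}\label{sec:proofs}

The letter $C$ denotes constants which do not depend on $\beta$, $n$, $N$ or $t$. The four lemmas stated along the way are proved in Section~\ref{sec:tech}.

\subsection{Proof of Theorem~\ref{th:best}}

Over a period in which the bias changes little, the walker rarely sits much above its initial level. The next lemma makes this precise.

\begin{lemma}\label{lem:occ}
For all $n\ge0$, $L\ge1$ and $v\in\mathbb R$,
\[
\sum_{j=0}^{L-1}\PP\big(V_n(X_{n+j})>V_n(X_n)+v\,\big|\,\F_n\big)\le4|\X|L\exp\Big(2|\X|\big(S(n+L)-S(n)\big)-v\Big).
\]
\end{lemma}

Write $H=H(x)$. For large $\beta$, both $\ln N$ and $S(N)$ are at most $H\beta$. Fix $\delta\in(0,1]$ and set $\lambda=(8|\X|H+1)\delta\beta$. Define
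\[
n_0=0,\qquad L_j=1+\lfloor\delta n_j\rfloor,\qquad n_{j+1}=n_j+L_j .
\]
The first index $J$ such that $n_J>N$ satisfies $J=O(\beta)$. Let $\rho_j$ be uniform on $\{n_j,\dots,n_{j+1}-1\}$, these times being independent of each other and of the algorithm. Put $Y_j=X_{\rho_j}$. Note that $\rho_0=0$.

For $j<J$, condition on $\rho_j=n$ and apply Lemma~\ref{lem:occ} with $L=n_{j+2}-n$. We have $L\le2L_{j+1}\le4+4\delta n_j\le8N$. Since the steps are non-increasing,
\[
S(n+L)-S(n)\le L\gamma_{n_j+1}\le4\gamma_1+4\delta S(n_j)\le4\gamma_1+4\delta H\beta .
\]
The choices $v=\lambda$ and $v=\lambda+\ln N$ show that each of the inequalities
\begin{equation}\label{eq:blocks}
V_{\rho_j}(Y_{j+1})\le V_{\rho_j}(Y_j)+\lambda,\qquad
\max_{\rho_j\le n\le\rho_{j+1}}V_{\rho_j}(X_n)\le V_{\rho_j}(Y_j)+\lambda+\ln N
\end{equation}
fails with probability at most $C\e^{-\delta\beta}$. Hence, with probability tending to one, both hold for all $j<J$. We work on this event.

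It remains to check that the errors $\lambda$ do not add up. Let $E_j=V_{\rho_j}(Y_j)-S(\rho_j)$. For each state $y$, the map $n\mapsto V_n(y)-S(n)$ is non-increasing. Consequently $E_{j+1}\le E_j+\lambda$, and $E_{j'}\le E_j$ whenever $j<j'$ and $Y_j=Y_{j'}$. The running maximum of $(E_j)$ can therefore increase only when $(Y_j)$ takes a new value, and then by at most $\lambda$. This gives $E_j\le\beta U(x)+|\X|\lambda$ for all $j<J$.

Every $n\le N$ lies in $[\rho_j,\rho_{j+1})$ for some $j<J$. By \eqref{eq:blocks},
\[
\beta U(X_n)\le V_{\rho_j}(X_n)\le\beta U(x)+S(N)+\ln N+(|\X|+1)\lambda .
\]
If $\delta$ is small enough, the right-hand side is smaller than $\beta(U(x)+H)$ for large $\beta$. By the definition of $H$, the walker has not reached $z$ by time $N$. \qed

\subsection{Proof of Proposition~\ref{prop:ratchet} and of the lower bound in Theorem~\ref{th:worst}}

We use one estimate for each construction of Section~\ref{sec:examples}. Let $\sigma$ be the hitting time of the last state of the front end. Up to time $\sigma$, the fan has no influence on the dynamics, except through the value of $q$.

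\begin{lemma}\label{lem:ratchet}
Consider $\mathcal R_k$ with $0<q\le1/3$, and let $b>0$. There is a constant $C$ such that, for $\beta\ge1$ and $1\le N\le\e^{b\beta}$,
\begin{gather*}
\PP\Big(\max_{n\le N}|\ell_n(1)-\ell_n(2)|>C\beta\Big)\le5\e^{-\beta},\\
\PP(\sigma\le N)\le5\e^{-\beta}+N\e^{-\beta}\Big(\frac{C\beta\,\e^{-\beta}}{\gamma_N}\Big)^{k}.
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:fan}
For a front end extended by a fan of size $m$, and for all $N\ge1$, $u\in\mathbb R$ and $v>0$,
\begin{equation}\label{eq:fan}
\PP(T\le N)\le\PP\big(\sigma\le N,\ \ell_\sigma(1)<u\big)+\frac{S(N)}{mv}+N\e^{v-u-\beta}.
\end{equation}
\end{lemma}

Proposition~\ref{prop:ratchet} follows from Lemma~\ref{lem:ratchet} with $\kappa>0$ and $N=\lfloor\e^{\kappa\beta}\rfloor$. Indeed, the last term in that lemma is then at most $C\beta^k\exp\big(\beta[\kappa(1+k\alpha)-k-1]\big)$.

We turn to Theorem~\ref{th:worst}. Denote by $\kappa_0$ the right-hand side of \eqref{eq:formula}; it is at least $1$ by \eqref{eq:facts}. Let $0<\kappa<\kappa_0$ and $0<\eta<1$. Choose $\delta>0$ such that $\kappa(1+\delta)+\delta<\kappa_0$. There are $K\ge1$ and a sequence of values $t\to\infty$ along which $M_K(t)>t^{\kappa(1+\delta)+\delta}$. All limits below are taken along this sequence. Set
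\[
\beta=(1+\delta)\ln t,\qquad N=\lfloor\e^{\kappa\beta}\rfloor,\qquad \Sigma=\Sigma(t),\qquad n_*=n_*(t).
\]
By the definition of $M_K$,
\begin{equation}\label{eq:budget}
S(N)\le K(1+\Sigma),\qquad N\le t^{1-\delta}\e^{\Sigma}.
\end{equation}
After extracting a subsequence, we are in one of the two following cases.

\medskip\noindent\emph{Case 1: $\Sigma\le C_0\ln t$ for some constant $C_0$.}
Take the front end $w_0,s_0,w_1$, and apply Lemma~\ref{lem:fan} with $v=\frac\delta2\ln t$ and $u=\Sigma-v$. The walker stays at $w_0$ up to time $n_*$, except with probability at most $n_*\e^{-\beta}\le C_0t^{-\delta}\ln t$. If it does, then $\sigma>n_*$ and
\[
\ell_{n_*}(1)\ge\Sigma-\frac12\sum_{n\le n_*}\gamma_n^2=\Sigma-o(\ln t),
\]
since $\gamma_n\to0$ and $\Sigma=O(\ln t)$. So the first term of \eqref{eq:fan} tends to zero. By \eqref{eq:budget}, the third term is at most $t^{-\delta}$, and the second one is eventually at most $\eta$ if $m>2KC_0/(\delta\eta)$.

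\medskip\noindent\emph{Case 2: $\Sigma/\ln t\to\infty$.}
Take the front end $\mathcal R_k$ with $k\delta>\kappa(1+\delta)$, and apply Lemma~\ref{lem:fan} with $u=c\Sigma/3$ and $v=u/2$. The third term of \eqref{eq:fan} tends to zero because $\Sigma/\beta\to\infty$. By \eqref{eq:budget}, the second one is eventually at most $\eta$ if $m\ge12K/(c\eta)$. Fix such an $m$.

For the first term, use Lemma~\ref{lem:ratchet} at time $N'=\min(N,n_*)$. Since $\gamma_{N'}>1/t$,
\[
\PP(\sigma\le N')\le5\e^{-\beta}+N\big(C\beta t^{-\delta}\big)^k\longrightarrow0 .
\]
If $N'<\sigma\le N$, then $N'=n_*$ and $\ell_{n_*}(1)+\ell_{n_*}(2)\ge c\Sigma$. Outside an event of probability $5\e^{-\beta}$, we then have, for large $t$,
\[
\ell_\sigma(1)\ge\ell_{n_*}(1)\ge\tfrac12(c\Sigma-C\beta)\ge u .
\]
The first term thus tends to zero as well.

\medskip
In both cases $\limsup_{\beta\to\infty}\PP_{w_0}(T>\e^{\kappa\beta})\ge1-\eta$, on a tree with the announced properties. Hence $h_\gamma\ge\kappa$ for this tree, and $\kappa(\gamma)\ge\kappa_0$. \qed

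\subsection{Proof of the upper bound in Theorem~\ref{th:worst}}

We prove an estimate which allows for an arbitrary initial bias. Let $W_n=\sum_{i}\e^{\ell_n(i)}$ and $K_0=2d/c$.

\begin{prop}\label{prop:upper}
Let $\ell_0\in[0,\infty)^d$, $t\ge1$ and $B=1+\ln W_0+\Sigma(t)$. For every initial state and every $\beta>0$,
\begin{itemize}
\item[(i)] if $S(N)\ge K_0B$, then $\PP(T>N)\le C\e^{\beta h}/t$;
\item[(ii)] if $N\ge t\e^{B}$, then $\PP(T>N)\le CB\e^{\beta h}/t$.
\end{itemize}
The constant $C$ depends only on $\X$, $Q$ and $\gamma_1$.
\end{prop}

The idea is that $W_n$ grows quickly only when the walker visits the most penalized strata, and that such visits are few before time $T$. To count them, we need to know that Green functions depend mildly on the bias.

\begin{lemma}\label{lem:forest}
Let $A$ be an invertible matrix indexed by a finite set $E$, with off-diagonal entries $-\omega(x,y)\le0$ and row sums $\omega(x,\partial)\ge0$. Let $A'$ be obtained by multiplying each weight $\omega$ by a factor in $[1/r,r]$, where $r\ge1$. Then $A'$ is invertible and $0\le(A')^{-1}\le r^{2|E|}A^{-1}$ entrywise.
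\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Define
\[
f_n(x)=\frac{\e^{\ell_n(I(x))}}{W_n}\in(0,1],\qquad\Phi=\sum_{n=0}^Nf_n(X_n)\un_{\{n<T\}} .
\]
Our first aim is the bound
\begin{equation}\label{eq:Phi}
\EE\,\Phi\le C\e^{\beta h}\big(1+S(N)\big).
\end{equation}
Let $G_n(x,y)$ be the expected number of visits to $y$ before hitting $z$, for the homogeneous chain with kernel $P_n$ started at $x$. Put $g_n(x)=\sum_yG_n(x,y)f_n(y)$. Then $g_n\ge0$, $g_n(z)=0$, and $g_n-P_ng_n=f_n$ on $\X\setminus\{z\}$.

The kernel $P_n$ is reversible for $\mu_n=\e^{-\beta U}/f_n$. Since $f_n\le1$, its conductances satisfy
\[
\mu_n(x)P_n(x,x')=Q(x,x')\big(\mu_n(x)\wedge\mu_n(x')\big)\ge Q(x,x')\,\e^{-\beta\max(U(x),U(x'))}\qquad(x\neq x').
\]
The effective resistance $R_n(y,z)$ is at most the resistance of a self-avoiding path which realizes $H(y)$. Hence $R_n(y,z)\le C\e^{\beta(U(y)+h)}$. Moreover $G_n(x,y)\le G_n(y,y)=\mu_n(y)R_n(y,z)$, see \cite[Chapter~9]{LP}. The factor $f_n(y)$ cancels, and we obtain, whatever the bias,
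\[
g_n(x)\le\sum_y\e^{-\beta U(y)}R_n(y,z)\le C\e^{\beta h}.
\]

From time $n$ to time $n+1$, the off-diagonal entries of the kernel and the values of $f_n$ change by a factor between $(1+\gamma_{n+1})^{-1}$ and $1+\gamma_{n+1}$. Apply Lemma~\ref{lem:forest} to the restriction of $\mathrm{Id}-P_n$ to $\X\setminus\{z\}$, whose row sums are $P_n(x,z)$. This gives
\[
g_{n+1}\le(1+\gamma_{n+1})^{2|\X|+1}g_n\le g_n+C\gamma_{n+1}\e^{\beta h}.
\]
Therefore
\begin{align*}
\EE\big[f_n(X_n)\un_{\{n<T\}}\big]&=\EE\big[\big(g_n(X_n)-g_n(X_{n+1})\big)\un_{\{n<T\}}\big]\\
&\le\EE\big[g_n(X_n)\un_{\{n<T\}}\big]-\EE\big[g_{n+1}(X_{n+1})\un_{\{n+1<T\}}\big]+C\gamma_{n+1}\e^{\beta h},
\end{align*}
and \eqref{eq:Phi} follows by summation.

Next, $W_n/W_{n-1}=1+\gamma_nf_{n-1}(X_n)\le1+\gamma_nf_n(X_n)$. Separating the large steps from the others, we get on $\{T>N\}$
\begin{equation}\label{eq:W}
\ln W_N\le\ln W_0+\Sigma(t)+\Phi/t=B-1+\Phi/t .
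\end{equation}
On the other hand, $\ln W_N\ge\max_i\ell_N(i)\ge cS(N)/d$. Under the assumption of (i), the event $\{T>N\}$ thus forces $\Phi\ge ctS(N)/(2d)$. We conclude by \eqref{eq:Phi} and Markov's inequality.

For (ii), we may assume that $S(N)<K_0B$, since otherwise (i) applies. On $\{T>N\}$ we have $\Phi\ge N/W_N$, because $f_n\ge1/W_N$ for $n\le N$. If in addition $\Phi<t$, then \eqref{eq:W} gives $W_N\le\e^B$, whence $\Phi\ge N\e^{-B}\ge t$, a contradiction. So $\PP(T>N)\le\PP(\Phi\ge t)$, and \eqref{eq:Phi} applies again.
\end{proof}

Suppose now that $\kappa_0<\infty$, and consider any landscape, with $\ell_0=0$. Let $\kappa>\kappa_0$, $h'>h$, $t=\e^{\beta h'}$, $K=dK_0$ and $N=\lceil3d\,t^{\kappa}\rceil$. Note that $B=1+\ln d+\Sigma(t)\le d(1+\Sigma(t))$. For large $\beta$, we have $M_K(t)\le t^\kappa$. If $N_K(t)\le t^\kappa$, then (i) applies. Otherwise $t\e^{\Sigma(t)}\le t^\kappa$, so that $B=O(\beta)$ and (ii) applies. In both cases $\PP_x(T>N)\le C\beta\e^{-\beta(h'-h)}$. Letting $\kappa\downarrow\kappa_0$ and $h'\downarrow h$ gives $h_\gamma\le\kappa_0h$, including when $h=0$. This completes the proof of Theorem~\ref{th:worst}. \qed

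\subsection{Proofs of the corollaries}

We start with a consequence of \eqref{eq:facts} and \eqref{eq:formula}. If $\kappa(\gamma)<\kappa$, then $n_*(t)\le t^\kappa$ for large $t$. This means that $\gamma_n=O(n^{-1/\kappa})$, and since $\kappa>1$,
\begin{equation}\label{eq:Ssmall}
S(n)=O\big(n^{1-1/\kappa}\big).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:trade}]
If $\kappa(\gamma)<p/(p-1)$, then \eqref{eq:Ssmall} gives $S(\lceil C\beta^p\rceil)=o(\beta)$. By Theorem~\ref{th:best}, $\PP_x(T\le C\beta^p)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:safe}]
Under either condition $S(n)\le n^{o(1)}$. The inequality $n_*\le tS(n_*)$ then gives $n_*(t)\le t^{1+o(1)}$, that is, $\Sigma(t)\le S(t^{1+o(1)})$. Under (a) we deduce that $\Sigma(t)=o(\ln t)$. Under (b) we deduce that $N_K(t)\le t^{1+o(1)}$ for every $K$. In both cases $\kappa(\gamma)=1$.

Conversely, assume that $\kappa(\gamma)=1$ and that (a) fails. By \eqref{eq:Ssmall}, $\ln S(n)=o(\ln n)$. By \eqref{eq:facts}, there is $\delta\in(0,1)$ such that $\Sigma(t)\ge2\delta\ln t$ for arbitrarily large $t$. For all large $t$ we have $M_4(t)\le t^{1+\delta}$. So, if $t$ is large and $\Sigma(t)\ge2\delta\ln t$, then $N_4(t)\le t^{1+\delta}$ and
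\[
\Sigma(t^{1+\delta})\ge S(t^{1+\delta})-1\ge4\Sigma(t).
\]
The ratio $\Sigma(t)/\ln t$ thus at least doubles from $t$ to $t^{1+\delta}$. Iterating, and using the monotonicity of $\Sigma$, we see that $\Sigma(t)/\ln t\to\infty$. Formula \eqref{eq:formula} now forces $N_K(t)\le t^{1+o(1)}$ for every $K$. For any $\delta'>0$ and large $t$, this yields $S(t^{1+\delta'})>K(1+\Sigma(t))\ge KS(t)$, which proves (b).

In case (a), $h_\gamma\le h$ by the upper bound proved above, and $h_\gamma\ge h$ by Theorem~\ref{th:best}.

In case (b), $S(t^2)\ge4S(t)$ for large $t$, so that $\Sigma(t)/\ln t\to\infty$. The trajectories of the algorithm are unchanged if $U$ is replaced by $U+F\circ I$ and $\ell_0=0$ by $\ell_0=\beta(\max F-F)$. Apply Proposition~\ref{prop:upper}(i) to this new landscape, with $t=\e^{\beta h'}$ and $h'>h(U+F\circ I)$. Here $B=O(\beta)+\Sigma(t)\le2\Sigma(t)$ for large $\beta$. We may therefore take $N=N_{2K_0}(t)\le t^{1+o(1)}$, which gives $h_\gamma\le h'$.
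\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
If $\gamma_n\sim\gs/n$, then $\Sigma(t)\sim\gs\ln t$ and $N_K(t)=t^{K+o(1)}$. If $\gamma_n\sim(\ln n)^b/n$, then $\Sigma(t)\sim(\ln t)^{1+b}/(1+b)$ and $\ln N_K(t)\sim K^{1/(1+b)}\ln t$. If $\gamma_n\sim\gs n^{-\alpha}$, then $n_*(t)$ and $N_K(t)$ are both of order $t^{1/\alpha}$. In these three cases the value follows from \eqref{eq:formula}. If $\gamma_n\sim\e^{(\ln n)^\nu}/n$, then $\ln S(n)\sim(\ln n)^\nu$, and condition (b) of Corollary~\ref{cor:safe} holds.
\end{proof}

\subsection{Proofs of the technical lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
We use the all minors matrix tree theorem \cite{Cha}; see also \cite[Chapter~6, Section~3]{FW}. Give each directed forest on $E\cup\{\partial\}$ the product of the weights $\omega$ of its edges. The theorem states that $\det A$ is the total weight of the spanning trees directed towards $\partial$. It also states that $A^{-1}(x,y)\det A$ is the total weight of the spanning forests with two roots, $y$ and $\partial$, in which $x$ belongs to the tree of $y$. Both are polynomials in $\omega$ with non-negative coefficients and degree at most $|E|$. Each of them therefore changes by a factor in $[r^{-|E|},r^{|E|}]$.
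\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:occ}]
Fix $y\in\X$. Let $\zeta=1-1/(2L)$ and $u_n=\sum_{j\ge0}\zeta^jP_n^j(\cdot,y)$, so that $u_n=\un_{\{y\}}+\zeta P_nu_n$. By reversibility, $P_n^j(x,y)\le\e^{V_n(x)-V_n(y)}$, hence $u_n(x)\le2L\,\e^{V_n(x)-V_n(y)}$. Lemma~\ref{lem:forest}, applied to $\mathrm{Id}-\zeta P_n$, gives $u_{n+1}\le\e^{2|\X|\gamma_{n+1}}u_n$. With $a_j=\zeta^j\e^{-2|\X|(S(n+j)-S(n))}$, the process
\[
a_j\,u_{n+j}(X_{n+j})+\sum_{i<j}a_i\un_{\{X_{n+i}=y\}},\qquad j\ge0,
\]
is therefore a supermartingale. Since $\zeta^j\ge1/2$ for $j\le L$,
\[
\sum_{j<L}\PP(X_{n+j}=y\mid\F_n)\le4L\exp\Big(2|\X|\big(S(n+L)-S(n)\big)+V_n(X_n)-V_n(y)\Big).
\]
It remains to sum over the states $y$ such that $V_n(y)>V_n(X_n)+v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratchet}]
Divide the path into the cells $\mathsf C_0=\{w_*,w_0\}$ and $\mathsf C_j=\{s_{j-1},w_j\}$, $1\le j\le k+1$. Each cell contains one state of each stratum. Let $L=\lceil(b+1)\beta/q\rceil$, so that $N\e^{-qL}\le\e^{-\beta}$. We discard three events.
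\begin{enumerate}
\item For some $n<N$, $V_n(X_{n+1})-V_n(X_n)>L$. By \eqref{eq:basic}, this has probability at most $N\e^{-L}$.
\item For some $n\le N$ and $i\in\{1,2\}$, we have $\ell_n(i)-\ell_n(3-i)\ge\beta$, and $X_n,\dots,X_{n+L}$ all lie in stratum $i$. During such a run the difference does not decrease, so a proposal to the other state of the current cell is always accepted. The probability is at most $(N+1)(1-q)^L$.
\item For some $n\le N$ and some $j$, we have $X_n=s_j$, the walker visits $s_j$ at least $L$ times from time $n$ on, and none of the first $L$ visits is followed by a move to $w_j$. Since $P_{n'}(s_j,w_j)=q$ at all times $n'$, the probability is at most $(N+1)(1-q)^L$.
\end{enumerate}
Their union has probability at most $5\e^{-\beta}$. We work on its complement, at times at most $N$.

\smallskip\noindent\emph{The bias stays small.}
Let $D_n=\ell_n(1)-\ell_n(2)$. As $D$ increases only at visits to stratum $1$, it suffices to bound $D_n$ from above when $I(X_n)=1$ and $D_n\ge\beta$. Let $r\le n$ be the first time of the current run in stratum $1$. If $r=0$, then $D_r=0$. Otherwise, the move into $X_r$ raised $V_{r-1}$ by at least $D_{r-1}-\beta$, so that $D_r\le L+\beta+\gamma_1$ by the exclusion of event 1. At the first time $r'\in[r,n]$ at which $D_{r'}\ge\beta$, we thus have $D_{r'}\le L+\beta+\gamma_1$. The exclusion of event 2 gives $n-r'<L$, hence $D_n\le L+\beta+L\gamma_1\le C\beta$. The same argument applies to $-D_n$, and the first assertion follows.

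\smallskip\noindent\emph{Stays outside $\mathsf C_0$ are short.}
Consider an uninterrupted stay in a cell $\mathsf C_j$ with $j\ge1$. By the exclusion of event 3, it contains at most $L$ visits to $s_{j-1}$, so the bias of the stratum of $s_{j-1}$ grows by at most $L\gamma_1$. Since $|D|\le C\beta$, the bias of the other stratum grows by at most $C\beta$. Each step ending at $w_j$ adds at least $c\gamma_N$ to it. The stay therefore lasts at most $\Lambda=C\beta/\gamma_N$ steps.

\smallskip\noindent\emph{An escape requires a cluster of rare moves.}
Call a move from some $w_j$ to $s_j$ a \emph{climb}. The index of the cell increases only by climbs. Since $w_j$ and $s_j$ lie in the same stratum, a climb has conditional probability at most $\e^{-\beta}$ at each step, whatever the past.

Suppose that $\sigma\le N$. The last exit from $\mathsf C_0$ before $\sigma$ is a climb, and at least $k$ further climbs follow by time $\sigma$. Between two consecutive ones, the index of the cell is positive and non-increasing, so they are at most $(k+1)\Lambda$ steps apart. There are at most $N((k+1)\Lambda)^k$ choices for the times of the first $k+1$ of these climbs. By successive conditioning, each choice has probability at most $\e^{-(k+1)\beta}$. This proves the second assertion.
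\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fan}]
Let $\rho$ be the hitting time of $s$, so that $\rho<T$. Consider the algorithm $(X',\ell')$ on the tree deprived of $s$ and $z$, with the same $q$. It can be coupled with $(X,\ell)$ so that they agree before time $\rho$. The law of $(X',\ell')$ is invariant under permutations of $y_1,\dots,y_m$ and of their strata. Hence $\EE\,\ell'_N(I(y_m))\le S(N)/m$. By Markov's inequality, outside an event of probability at most $S(N)/(mv)$, we have $\ell_n(I(y_m))\le v$ for all $n<\min(\rho,N)$.

Discard this event, as well as $\{\sigma\le N,\ \ell_\sigma(1)<u\}$. If $\rho=n+1\le N$, then $X_n=y_m$ and $\sigma\le n$, so that
\[
V_n(X_{n+1})-V_n(X_n)=\beta+\ell_n(1)-\ell_n(I(y_m))\ge\beta+u-v .
\]
By \eqref{eq:basic}, such a step occurs for some $n<N$ with probability at most $N\e^{v-u-\beta}$.
\end{proof}

\section{Discussion}\label{sec:disc}

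The slow landscapes of Section~\ref{sec:examples} contain barriers inside strata, so they correspond to a poor reaction coordinate. One expects no gain from the adaptation in that situation. Theorem~\ref{th:worst} shows that there can be an exponential loss, and measures it. Since the quality of a reaction coordinate is rarely known in advance, this gives a reason to consider step-sizes of type (b). By Corollary~\ref{cor:trade}, their drawback is that they never cross a barrier in a time polynomial in $\beta$.

Our results concern first hitting times on a fixed finite set as $\beta\to\infty$. The constants depend on the number of states, and the trees used in the lower bound grow as $\kappa$ approaches $\kappa(\gamma)$ or as $\eta\to0$. The simulations of \cite[Table~2]{eff} give exponents larger than the prediction of the three-state model. This is the direction indicated by Theorem~\ref{th:best}, but the theorem does not cover that continuous example. Nor do we treat random step-sizes, such as those of the flat histogram rule \cite{JR} or of self-healing umbrella sampling \cite{SHUS}. Their slowdown index remains to be determined.

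\begin{thebibliography}{99}

\bibitem{ABGK} G. Amir, I. Benjamini, O. Gurel-Gurevich and G. Kozma. Random walk in changing environment. \emph{Stochastic Process. Appl.} 130, 2020.

\bibitem{Atc} Y. F. Atchad\'e. A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. \emph{Ann. Appl. Probab.} 20, 2010.

\bibitem{AKL} C. Avin, M. Kouck\'y and Z. Lotker. How to explore a fast-changing world. In \emph{Proceedings of ICALP}, 2008.

\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{BCCHL} N. Blassel, L. Carillo, A. Coatantiec, J.-B. Himbert and T. Leli\`evre. Entropy dissipation and exponential convergence for adaptive biasing dynamics. arXiv:2612.26619, 2026.

\bibitem{Cha} S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM J. Algebraic Discrete Methods} 3, 1982.

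\bibitem{eff} G. Fort, B. Jourdain, E. Kuhn, T. Leli\`evre and G. Stoltz. Efficiency of the Wang-Landau algorithm: a simple test case. arXiv:1310.6550, 2013.

\bibitem{conv} G. Fort, B. Jourdain, E. Kuhn, T. Leli\`evre and G. Stoltz. Convergence of the Wang-Landau algorithm. \emph{Math. Comp.} 84, 2015.

\bibitem{SHUS} G. Fort, B. Jourdain, T. Leli\`evre and G. Stoltz. Self-healing umbrella sampling: convergence and efficiency. \emph{Stat. Comput.} 27, 2017.

\bibitem{partial} G. Fort, B. Jourdain, T. Leli\`evre and G. Stoltz. Convergence and efficiency of adaptive importance sampling techniques with partial biasing. \emph{J. Stat. Phys.} 171, 2018.

\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.

\bibitem{JR} P. E. Jacob and R. J. Ryder. The Wang-Landau algorithm reaches the flat histogram criterion in finite time. \emph{Ann. Appl. Probab.} 24, 2014.

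\bibitem{JLZ} B. Jourdain, T. Leli\`evre and P.-A. Zitt. Convergence of metadynamics: discussion of the adiabatic hypothesis. \emph{Ann. Appl. Probab.} 31, 2021.

\bibitem{LR} K. {\L}atuszy\'nski and J. S. Rosenthal. The containment condition and AdapFail algorithms. \emph{J. Appl. Probab.} 51, 2014.

\bibitem{LRS} T. Leli\`evre, M. Rousset and G. Stoltz. Long-time convergence of an adaptive biasing force method. \emph{Nonlinearity} 21, 2008.

\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

\bibitem{Rei} P. Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.} 361, 2002.

\bibitem{WL} F. Wang and D. P. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. \emph{Phys. Rev. Lett.} 86, 2001.

\end{thebibliography}

\end{document}
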